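# The Leading Constant in the Averaging Time of Randomized Gossip

Claude

*Autonomous unpublished manuscript*

***Abstract*—Boyd, Ghosh, Prabhakar, and Shah showed that the $\epsilon$-averaging time of asynchronous randomized gossip lies between $0.5\,T_0$ and $3\,T_0$. Here $T_0=\log\epsilon^{-1}/\log\lambda_2^{-1}$, and $\lambda_2$ is the second largest eigenvalue of the mean update matrix. We show that on every connected network with $n\ge3$ nodes, and for all $\epsilon\le1/2$, the averaging time is $(1+O(\sqrt\kappa))T_0$, where $\kappa\le1$ is the spectral gap times the largest effective resistance. The order $\sqrt\kappa$ is optimal, and the leading constant tends to 1 uniformly in $\epsilon$ if and only if $\kappa\to0$. When $\kappa\log n\to0$, the same time suffices for a single run to average all initial vectors simultaneously.**

**We also treat symmetric algorithms whose largest contact probability tends to zero. With $\epsilon\to0$ taken first, we find their constant as an explicit function of the spectral gap. It tends to $8/3$ on large complete graphs.**

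***Index Terms*—Distributed averaging, effective resistance, gossip, martingales, products of random matrices.**

## I. Introduction

Nodes in a sensor or peer-to-peer network can compute the mean of their measurements without coordination. From time to time a node calls a random neighbor, and both replace their values by the average of the two. The cost of this procedure is the number of calls needed to reach a prescribed accuracy with a prescribed confidence.

The main theorem of [1] determines this number up to a factor of six. The gap has two sources. The mean-square error may decay only half as fast as the squared error of the mean trajectory. In addition, the guarantee must cover unlikely sequences of calls, along which the error decays more slowly still.

This paper identifies the networks on which both effects are negligible. They include rings, grids, and connected geometric random graphs of vanishing radius, with neighbors chosen uniformly. We then evaluate the two effects for symmetric algorithms on graphs of large degree, where they need not be negligible.

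### A. Problem Formulation and Definitions

We use the asynchronous model of [1] and measure time in clock ticks. There are $n\ge3$ nodes. An algorithm is given by a stochastic matrix $P$ for which the pairs with $P_{ij}+P_{ji}>0$ form a connected graph. These assumptions hold throughout.

- **Algorithm.** Let $u_{ij}=(e_i-e_j)/\sqrt2$. Let $u,u_1,u_2,\ldots$ be independent and identically distributed (i.i.d.), each obtained by choosing $u_{ij}$ with probability $P_{ij}/n$. The values evolve as
$$x(k)=W(k)x(k-1),\qquad W(k)=I-u_ku_k^T .$$
Each $W(k)$ is a doubly stochastic orthogonal projection. We write $\Phi_k=W(k)\cdots W(1)$, $W=E[W(1)]$, and $A=I-W=E[uu^T]$. The error $x(k)-x_{\rm ave}\mathbf 1$ lies in $\mathcal H=\mathbf 1^\perp$. Norms, traces, and inverses of matrices always refer to their restrictions to $\mathcal H$. Unmarked norms are Euclidean or operator norms.

- **Parameters.** Put
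$$\lambda=\lambda_2(W),\quad \gamma=1-\lambda,\quad \omega=\log\lambda^{-1},\quad L=\log\epsilon^{-1},\quad T_0=L/\omega,$$
$$R=\max_{i,j}u_{ij}^TA^{-1}u_{ij},\qquad \kappa=\gamma R,\qquad \Delta=n\gamma .$$
Thus $R$ is the largest effective resistance between two nodes when the conductances are $(P_{ij}+P_{ji})/n$, and $\Delta$ is the spectral gap in absolute time. Since $E[u^TA^{-1}u]=n-1$, we have $n-1\le R\le1/\gamma$. Hence
$$\gamma\le\tfrac1{n-1},\qquad \gamma\le\omega\le2\gamma\le\kappa\le1. \tag{1}$$

- **Quantities of interest.**

*Definition 1:* The averaging time $T_{\rm ave}(\epsilon,P)$ is the least $k$ such that $\Pr(\|\Phi_ky\|\ge\epsilon)\le\epsilon$ for every unit vector $y\in\mathcal H$. The simultaneous averaging time $T_{\rm all}(\epsilon,P)$ is the least $k$ such that $\Pr(\|\Phi_k\|\ge\epsilon)\le\epsilon$.

The first definition is equivalent to that of [1], because the norm of the error never increases and starts at no more than $\|x(0)\|$. The second allows the initial vector to depend on the sequence of calls, so $T_{\rm ave}\le T_{\rm all}$.

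### B. Previous Results

The following is Theorem 3 of [1], with rounding made explicit.

*Theorem 1:* For $\epsilon\le1/2$ we have $T_{\rm ave}(\epsilon,P)\le\lceil3T_0\rceil$, and for small $\epsilon$ we have $T_{\rm ave}(\epsilon,P)\ge0.5\,T_0$.

The upper bound comes from $E\|\Phi_ky\|^2\le\lambda^k\|y\|^2$. Summing this over a basis gives $T_{\rm all}\le\lceil(3L+\log n)/\omega\rceil$. Concentration bounds for general products of random contractions [2] also carry a dimensional factor.

For the mean-square error on general graphs, the bounds of [3], [4] leave a factor of two. Sharp mixing results, for initial mass placed at one node, are known for complete graphs [5], hypercubes and complete bipartite graphs [6], and random regular graphs [7]. Concentration around the mean trajectory is proved for tori in [8] and for lattices in [9]. These results do not cover an accuracy and a failure probability that vanish together at an arbitrary rate.

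Bajović *et al.* [10] find the exact exponent of $\Pr(\|\Phi_k\|\ge\epsilon)$ for *fixed* $\epsilon$, in terms of a minimum cut. Higher moments are used to bound the convergence rate of ratio consensus in [11]. We know of no earlier determination of the constant in Theorem 1 for a general class of graphs.

Several of our tools come from elsewhere. A quadratic form of the type in Lemma 1 is used by Kraizberg [12] for dynamic load balancing. Lemma 2 is a weighted form of the fragmentation estimate of Elboim, Peres, and Peretz [13]. Lemma 11 combines Cramér's theorem with Feng's device of joining matrix products by short words [14]. The splitting of mass that underlies Section IV-C is the picture used for the complete graph in [5].

### C. Our Results

Our main result replaces the constants $0.5$ and $3$ by $1\pm O(\sqrt\kappa)$.

*Theorem 2:* There is a universal constant $c$ such that, for every $P$ and every $0<\epsilon\le1/2$,
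$$(1-3\sqrt\kappa)\,T_0\le T_{\rm ave}(\epsilon,P)\le(1+c\sqrt\kappa)\,T_0 . \tag{2}$$
Moreover,
$$\frac{L-\min\{2\sqrt\kappa,\log2\}}{\omega}\le T_{\rm ave}(\epsilon,P)\le\left\lceil\frac{(1+3\sqrt\kappa+\kappa)L+\frac12}{\gamma}\right\rceil. \tag{3}$$
For each fixed $\epsilon<1/2$, the term $c\sqrt\kappa$ cannot be replaced by $o(\sqrt\kappa)$.

Our value of $c$ is large, so (3) is the form to use numerically. The next result moves the worst initial vector inside the probability.

*Theorem 3:* Let $h=\kappa\log n$. There is a universal constant $c$ such that, for every $P$ and every $0<\epsilon\le1/2$,
$$T_{\rm all}(\epsilon,P)\le\big(1+c(h^{1/3}+h)\big)T_0 .$$
In particular, $T_{\rm all}/T_0\to1$ if $h\to0$. This conclusion can fail if $h$ tends to any positive constant.

The condition $\kappa\to0$ suggested by Theorem 2 is also necessary.

*Theorem 4:* For every $P$, the limit $C(P)=\lim_{\epsilon\to0}T_{\rm ave}(\epsilon,P)/T_0$ exists, and
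$$1+\kappa^2/480\le C(P)\le\min\{3,\,1+c\sqrt\kappa\}.$$
The value 3 is attained. Along any sequence of algorithms, $T_{\rm ave}/T_0\to1$ uniformly in $\epsilon\le1/2$ if and only if $\kappa\to0$.

Finally, we evaluate $C(P)$ on a class where $\kappa$ need not be small. Let $\psi(p)=2-2^{2-p}$. For $0<\Delta\le1/2$, let $p_\Delta$ be the unique solution $p\ge3$ of $\psi(p)=p\Delta$. Define the continuous function
$$F(0)=1,\qquad F(\Delta)=\begin{cases}1+1/p_\Delta,&0<\Delta\le1/2,\\ 8\Delta/3,&\Delta\ge1/2.\end{cases}$$

*Theorem 5:* Consider any sequence of symmetric matrices $P$ with $\max_{i,j}P_{ij}\to0$. Then $\Delta=1-\lambda_2(P)$, and $C(P)-F(\Delta)\to0$.

Section II develops the moment and concentration estimates. Theorems 2 and 3 are proved in Section III, and Theorems 4 and 5 in Section IV. Section V gives applications.

## II. Convergence of Moments

We write $E_j$ for conditional expectation given the first $j$ steps. For a symmetric matrix $B$ and $y'=(I-uu^T)y$,
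$$y'^TBy'=y^TBy-2(u^Ty)(u^TBy)+(u^Ty)^2\,u^TBu . \tag{4}$$
In particular, $\|y'\|^2=\|y\|^2-(u^Ty)^2$.

### A. Second Moment

*Lemma 1:* Let $V(y)=y^T(A^{-1}+RI)y$ for $y\in\mathcal H$. Then
$$E\,V(\Phi_ky)\le\lambda^{2k/(1+\kappa)}V(y),\qquad \sum_{k\ge0}E\|\Phi_ku_{ij}\|^2\le R .$$

*Proof:* Apply (4) with $B=A^{-1}+RI$. Since $u^TBu\le2R$,
$$E\,V(y')\le V(y)-2y^TABy+2R\,y^TAy=V(y)-2\|y\|^2 .$$
Summing along the trajectory and using $V(u_{ij})\le2R$ gives the second claim. For the first, use $\|y\|^2\ge\gamma V(y)/(1+\kappa)$ and Bernoulli's inequality $1-2\gamma/(1+\kappa)\le\lambda^{2/(1+\kappa)}$. □

### B. Smoothing

Let $\mathcal B=\{z\in\mathcal H:\|z\|_1\le\sqrt2\}$. This is the convex hull of the vectors $u_{ij}$, and every doubly stochastic matrix maps it into itself.

*Lemma 2:* For $z\in\mathcal B$ and $s\ge1$,
$$\Pr(\|\Phi_sz\|^2>2R/s)\le e^{-s/(8R)} .$$

*Proof:* Consider one step from $z\in\mathcal B$ with $N=\|z\|^2>0$. Since $z\perp\mathbf 1$, we have $N\le\|z\|_1(\max z-\min z)/2$. Thus $\max z-\min z\ge\sqrt2N$.

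Let $f_i=\min\{z_i,\min z+\sqrt2N\}$ and $\xi=(u^Tf)^2/N^2$. Then $0\le\xi\le1$ and $|u^Tf|\le|u^Tz|$. Some pair has $u_{ij}^Tf=N$, so the Cauchy–Schwarz inequality gives $N^2\le R\,E(u^Tf)^2$. That is, $E\xi\ge1/R$. The next squared norm $N'$ satisfies
$$1/N'\ge1/N+(u^Tz)^2/N^2\ge1/N+\xi .$$

Define $\xi_j$ in this way at each step, with $\xi_j=1$ once the vector is zero. Then $\|\Phi_sz\|^{-2}\ge\sum_{j\le s}\xi_j$ and $E_{j-1}e^{-\xi_j}\le e^{-(1-1/e)/R}$. By Markov's inequality,
$$\Pr\Big(\sum_{j\le s}\xi_j<\frac s{2R}\Big)\le e^{-(1/2-1/e)s/R}\le e^{-s/(8R)}. \qquad\square$$

### C. Deviation From the Mean

We first record the standard John–Nirenberg argument.

*Lemma 3:* Let $M_j$ be a martingale in a Euclidean space, with $M_0=0$ and differences $d_j$. Suppose that $\|d_j\|\le b$ and $E_i\sum_{j>i}\|d_j\|^2\le b^2$ for all $i$. Then $\Pr(\|M_s\|\ge3rb)\le4^{-r}$ for integers $r\ge1$.

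*Proof:* Let $\tau_0=0$, and let $\tau_{i+1}$ be the first time after $\tau_i$ at which $M$ is at distance at least $2b$ from $M_{\tau_i}$. That distance is then less than $3b$. Given the past at $\tau_i$, Kolmogorov's maximal inequality shows that $\tau_{i+1}\le s$ has probability at most $1/4$. Finally, $\|M_s\|\ge3rb$ forces $\tau_r\le s$. □

*Lemma 4:* For a unit vector $y\in\mathcal H$, an even $t\ge2$, and an integer $r\ge1$,
$$\Pr\big(\|\Phi_ty-W^ty\|\ge28r\sqrt{R/t}\big)\le3\cdot4^{-r}.$$

*Proof:* Let $t=2s$ and $b^2=8R/s$, so that the threshold is $7rb$. Write $\Phi_t=U\Phi_s$, where $U$ is an independent copy of $\Phi_s$. Then
$$\Phi_ty-W^ty=(U-W^s)W^sy+U(\Phi_s-W^s)y . \tag{5}$$
We expose the first term backward in time and the second forward in time.

**The first term.** Let $f_l=u^TW^ly$ and $m(u)=\sup_{l\ge s}f_l^2$. We have
$$m(u)\le\|W^su\|^2\le R\max_{0\le x\le1}x(1-x)^{2s}\le R/s .$$
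Summing geometric series gives
$$\sum_{l\ge s}E(f_l-f_{l+1})^2=y^TW^{2s}A^2(I+W)^{-1}y\le(es)^{-2},$$
$$\sum_{l\ge s}E(f_l+f_{l+1})^2=y^TW^{2s}(I+W)y\le2 .$$
Since $f_l\to0$, we have $m(u)\le\sum_{l\ge s}|f_l^2-f_{l+1}^2|$. The Cauchy–Schwarz inequality now gives $E\,m(u)\le1/s$.

Write $U=X_1\cdots X_s$ with $X_j=I-v_jv_j^T$, where the $v_j$ are i.i.d. copies of $u$. In the filtration of the $v_j$, the first term of (5) telescopes to $\sum_j(E_{j-1}\zeta_j-\zeta_j)$, where
$$\zeta_j=(v_j^TW^{2s-j}y)\,X_1\cdots X_{j-1}v_j .$$
The differences have norm at most $2\sqrt{R/s}\le b$. Since $X_1\cdots X_i$ is a contraction, Lemma 1 gives
$$E_i\sum_{j>i}\|\zeta_j\|^2\le E\Big[m(u)\sum_{l\ge0}\|\Phi_lu\|^2\Big]\le R/s,$$
where $u$ is independent of the $\Phi_l$. So Lemma 3 applies.

**The second term.** Condition on $U$ and use the filtration of $u_1,\ldots,u_s$. This term equals $\sum_j(E_{j-1}\zeta_j-\zeta_j)$, now with
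$$\zeta_j=a_j\,UW^{s-j}u_j,\qquad a_j=u_j^T\Phi_{j-1}y,\qquad \sum_ja_j^2\le1 .$$
Split each $\zeta_j$ according to whether $\|UW^{s-j}u_j\|\le b/2$ or not. This splits the martingale as $M'+M''$.

Lemma 3 applies to $M'$. For $M''$, note that $W^{s-j}u_j\in\mathcal B$, that $\|UW^{s-j}u_j\|\le1$, and that $U$ is independent of $u_1,\ldots,u_s$. Lemma 2 therefore gives
$$E\|M''\|^2\le e^{-s/(8R)}\,E\sum_ja_j^2\le e^{-1/b^2}.$$

**Conclusion.** The probability in the lemma is at most $2\cdot4^{-r}+b^{-2}e^{-1/b^2}$. The deviation never exceeds 2, so we may assume $1/b\ge3.5r$. Then $b^{-2}e^{-1/b^2}\le e^{-1/(2b^2)}\le4^{-r}$. □

For the operator norm we use the matrix Freedman inequality [15, Cor. 1.3]. Let $M_j$ be a martingale of square matrices of order at most $n$, with $M_0=0$ and differences $\|d_j\|\le b$. Let $\sigma_k^2$ be the larger of the norms of $\sum_{j\le k}E_{j-1}d_jd_j^T$ and $\sum_{j\le k}E_{j-1}d_j^Td_j$. Then
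$$\Pr(\exists k:\ \|M_k\|\ge x,\ \sigma_k^2\le\sigma^2)\le2n\exp\Big(-\frac{x^2/2}{\sigma^2+bx/3}\Big). \tag{6}$$

*Lemma 5:* For integers $s,t\ge1$ and $x>0$,
$$\Pr(\|\Phi_{t+2s}\|\ge\lambda^t+x)\le n^3e^{-x^2s/(14R)} .$$

*Proof:* We may assume $x\le1$. Put $\nu=2R/s$. The matrix $\Phi_{t+2s}$ has the law of $U\Phi_tU'$, where the three factors are independent and $U,U'$ are copies of $\Phi_s$. The transpose of $U'$ is also a copy of $\Phi_s$. By Lemma 2 and convexity, outside an event of probability $n^2e^{-1/(4\nu)}$,
$$\|Uz\|^2\le\nu\quad\text{and}\quad\|U'^Tz\|^2\le\nu\qquad\text{for all }z\in\mathcal B .$$

Fix such $U,U'$, and let $Y_j=\Phi_jU'$. Then $U(\Phi_t-W^t)U'=\sum_{j\le t}d_j$, where
$$d_j=E_{j-1}[f_jg_j^T]-f_jg_j^T,\qquad f_j=UW^{t-j}u_j,\qquad g_j=Y_{j-1}^Tu_j .$$
Both $W^{t-j}u_j$ and $\Phi_{j-1}^Tu_j$ lie in $\mathcal B$. Hence $\|f_j\|^2,\|g_j\|^2\le\nu$ and $\|d_j\|\le2\nu$. With $\Gamma_k=\sum_{j\le k}E_{j-1}g_jg_j^T$, we obtain
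$$\sum_jE_{j-1}d_jd_j^T\preceq\nu\,U\Big(\sum_{l\ge0}W^{2l}A\Big)U^T\preceq\nu I,\qquad \sum_jE_{j-1}d_j^Td_j\preceq\nu\,\Gamma_t .$$

It remains to bound $\Gamma_t$. Since the updates are projections,
$$\sum_{j\le k}g_jg_j^T=Y_0^TY_0-Y_k^TY_k\preceq I .$$
The martingale $\Gamma_k-\sum_{j\le k}g_jg_j^T$ has differences of norm at most $\nu$ and predictable variation at most $\nu\Gamma_k$. At the first $k$ with $\|\Gamma_k\|\ge2$, this martingale has norm at least 1, while $\|\Gamma_k\|\le3$. So (6) gives $\Pr(\|\Gamma_t\|\ge2)\le2ne^{-3/(20\nu)}$.

A second application of (6) gives
$$\Pr\Big(\Big\|\sum_jd_j\Big\|\ge x,\ \|\Gamma_t\|\le2\Big)\le2ne^{-3x^2/(16\nu)} .$$
The three failure probabilities sum to at most $(n^2+4n)e^{-x^2/(7\nu)}\le n^3e^{-x^2/(7\nu)}$. Since $\|UW^tU'\|\le\lambda^t$, the lemma follows. □

## III. High Probability Bounds on Averaging Time

### A. Upper Bounds

Lemmas 4 and 5 have additive errors, which may be much larger than $\epsilon$. We therefore apply them on blocks during which the error falls by only a constant factor.

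*Lemma 6:* Let $0<\eta\le1/500$, and let $s\ge0$ be an integer. Suppose that for every even $t$ with $1/2\le\omega t\le4$, every unit $y\in\mathcal H$, and every integer $r\ge1$,
$$\Pr(\|\Phi_{t+s}y\|\ge\lambda^t+r\eta)\le3\cdot4^{-r}.$$
Then, for $\epsilon\le1/2$,
$$T_{\rm ave}\le\big(1+500\eta+2\omega(s+2)\big)T_0 .$$
If the hypothesis holds with $\|\Phi_{t+s}\|$ in place of $\|\Phi_{t+s}y\|$, then the conclusion holds for $T_{\rm all}$.

*Proof:* Let $q=\lceil L\rceil\le2L$. Let $t$ be the least even integer with $qt\ge(1+500\eta)T_0$. Then $1/2\le\omega t\le2+2\omega\le4$.

The variable $Z=(\|\Phi_{t+s}y\|-\lambda^t)_+$ satisfies
$$E\,2^{Z/\eta}\le\sum_{r\ge0}2^{r+1}\cdot3\cdot4^{-r}=12 .$$
With $p=(\log2)/(e^4\eta)$, it follows that
$$E\|\Phi_{t+s}y\|^p\le\lambda^{tp}E(1+e^4Z)^p\le12\lambda^{tp}.$$
Conditioning on successive blocks and applying Markov's inequality gives
$$\Pr(\|\Phi_{q(t+s)}y\|\ge\epsilon)\le12^qe^{p(L-\omega qt)}\le e^{(2\log12-500e^{-4}\log2)L}\le\epsilon .$$
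Finally, $q(t+s)\le(1+500\eta)T_0+2L(s+2)$. For $T_{\rm all}$, replace the conditioning by independence of the blocks and submultiplicativity of the norm. □

*Proof of the upper bound in (2):* If $\omega t\ge1/2$, then $R/t\le4\kappa$ by (1). So, when $56\sqrt\kappa\le1/500$, Lemma 4 allows us to take $s=0$ and $\eta=56\sqrt\kappa$ in Lemma 6. This gives the bound, since $\omega\le\kappa$. For larger $\kappa$, Theorem 1 gives $T_{\rm ave}\le4T_0$, which suffices after increasing $c$. □

*Proof of the bound in Theorem 3:* Take $\eta=\min\{h^{1/3},1/500\}$ and $s=\lceil70R\eta^{-2}\log n\rceil$. Lemma 5 gives
$$\Pr(\|\Phi_{t+2s}\|\ge\lambda^t+r\eta)\le n^{3-5r^2}\le9^{-r}.$$
Apply Lemma 6 with $2s$ in place of $s$. By (1), $\omega s=O(h/\eta^2)=O(h^{1/3}+h)$. □

The explicit upper bound has a separate proof.

*Lemma 7:* The upper bound in (3) holds.

*Proof:* Let $y\in\mathcal H$ be a unit vector. While $\Phi_jy\ne0$, define
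$$\theta_j=\frac{\Phi_jy}{\|\Phi_jy\|},\quad D_j=\theta_j^TA^{-1}\theta_j,\quad a_{j+1}=u_{j+1}^T\theta_j,\quad z_{j+1}=a_{j+1}u_{j+1}^TA^{-1}\theta_j .$$
If $\Phi_jy=0$, put $z_{j+1}=1$. Then $E_jz_{j+1}=1$ in either case.

Let $\beta=\sqrt{R/\gamma}=\sqrt\kappa/\gamma\ge1$. In the first case, the Cauchy–Schwarz inequality gives $|z_{j+1}|\le\beta|a_{j+1}|\le\beta$. Hence
$$M_k=\prod_{j\le k}\Big(1-\frac{z_j}{2\beta}\Big)>0,\qquad E\,M_k\le e^{-k/(2\beta)} .$$

Suppose that $\|\Phi_ky\|\ge\epsilon$. Then $\prod_{j\le k}(1-a_j^2)\ge\epsilon^2$, so $\sum_{j\le k}a_j^2\le2L$. By (4),
$$(1-a_j^2)D_j\le D_{j-1}-2z_j+Ra_j^2 .$$
Since $0\le D_j\le1/\gamma$, summation yields
$$\sum_{j\le k}z_j\le K:=\frac{(1+\kappa)L+\frac12}{\gamma},\qquad \sum_{j\le k}z_j^2\le2\beta^2L .$$
Using $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, we get $M_k\ge e^{-K/(2\beta)-L/2}$. Markov's inequality now gives
$$\Pr(\|\Phi_ky\|\ge\epsilon)\le e^{-(k-K)/(2\beta)+L/2},$$
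which is at most $\epsilon$ for $k\ge K+3\beta L$. □

### B. Lower Bound

*Lemma 8:* The lower bounds in (2) and (3) hold.

*Proof:* Let $v\in\mathcal H$ be a unit eigenvector of $W$ for $\lambda$, and let $Z=v^T\Phi_kv$. Then $Z\le\|\Phi_kv\|\le1$ and $EZ=\lambda^k$. If $k\omega\le L-\log2$, then
$$\Pr(Z\ge\epsilon)\ge\frac{\lambda^k-\epsilon}{1-\epsilon}>\epsilon .$$

Now suppose that $2\sqrt\kappa<\log2$ and $k\omega\le L-2\sqrt\kappa$. Put $\alpha=2\kappa/(1+\kappa)\le1$. Since $V(y)\ge V(v)(v^Ty)^2$, Lemma 1 gives $EZ^2\le\lambda^{(2-\alpha)k}$. As $\lambda^k\ge\epsilon$,
$$\lambda^{-2k}\operatorname{Var}Z\le\epsilon^{-\alpha}-1\le\alpha(1-\epsilon)/\epsilon .$$
Let $x=1-e^{-2\sqrt\kappa}$, so that $\epsilon\le(1-x)\lambda^k$. By concavity, $x\ge\sqrt\kappa/\log2$, and hence $x^2>\alpha$. Cantelli's inequality gives
$$\Pr(Z\ge\epsilon)\ge\frac{x^2}{x^2+\alpha(1-\epsilon)/\epsilon}>\epsilon .$$
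In both cases $T_{\rm ave}>k$, which proves the bound in (3). The bound in (2) follows from $L\ge\log2>2/3$. □

### C. Tightness

The following examples complete the proofs of Theorems 2 and 3. Take a central clique and $N$ outer cliques, each with $m\ge2$ nodes. Join each outer clique to the central one by a single bridge, used with probability $\delta$ per tick. Spread the remaining contact probability uniformly within cliques.

Let $\delta\to0$ with $m$ and $N$ fixed. To first order, the small eigenvalues of $A$ are $\delta/(2m)$ times the nonzero Laplacian eigenvalues of a star with $N$ leaves. For $N=1$ this gives $\gamma\sim\delta/m$, and $R\sim1/\delta$. For $N\ge2$ it gives $\gamma\sim\delta/(2m)$, and $R\sim2/\delta$. In both cases $\kappa\to1/m$.

In units of $1/\delta$ ticks, the uses of the bridges converge to independent Poisson processes of rate one. Between consecutive uses, each clique becomes internally constant, up to an error that vanishes in probability. We work in this limit, and then let $m\to\infty$.

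**The order $\sqrt\kappa$.** Let $N=1$, and start with opposite constant values on the two cliques. Each use of the bridge multiplies the error by $1-1/m$. The error thus stays above $\epsilon$ until the bridge has been used $mL+O(1)$ times.

Fix $\epsilon<1/2$, and choose $z>0$ such that a standard normal variable exceeds $z$ with probability greater than $\epsilon$. By the central limit theorem, for large $m$ the error at time $mL+z\sqrt{mL}$ exceeds $\epsilon$ with probability greater than $\epsilon$. Hence
$$\liminf_{\delta\to0}T_{\rm ave}/T_0\ge1+z/\sqrt{mL}.$$
The excess is a fixed multiple of $\sqrt\kappa$.

**The condition $h\to0$.** Fix $h_0>0$ and $\epsilon\le1/2$. Let $N=\lceil e^{h_0m}\rceil$, so that $h\to h_0$. By time $2mL(1+\eta)$, a given bridge has been used at most $2mL(1-\eta)$ times with probability $\exp(-m(O(\eta^2L)+o(1)))$. For a small enough fixed $\eta>0$, some bridge therefore has this property with probability tending to one.

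Start from the indicator vector of the corresponding outer clique. Each use of its bridge removes at most a fraction $1/(2m)$ of the mass in that clique. The relative error is therefore at least
$$\Big(1-\frac1{2m}\Big)^{2mL(1-\eta)}-\frac1{N+1},$$
which exceeds $\epsilon$ for large $m$. So $\liminf_{\delta\to0}T_{\rm all}/T_0\ge1+\eta$ for all large $m$. □

## IV. The Limiting Constant

### A. Cuts and Moment Exponents

For a nonempty proper set $J$ of nodes, let $\varphi(J)$ be the probability that a tick selects a pair with exactly one node in $J$. Let $\varphi=\min_J\varphi(J)$. Averaging over singletons gives $\varphi\le2/n$. Using the centered indicator of $J$ as a test vector gives
$$\varphi(J)\ge\gamma|J|\qquad\text{for }|J|\le n/2 . \tag{7}$$
In particular, $\varphi\ge\gamma$.

*Lemma 9:* $\kappa^2\le8\gamma/\varphi$.

*Proof:* Let $f\in\mathcal H$, and order the nodes so that $f_1\ge\cdots\ge f_n$. Put $g_i=f_i-f_{i+1}$. For $i<j$ we have $(f_i-f_j)^2\ge\sum_{i\le l<j}g_l^2$, so $f^TAf\ge\varphi\|g\|^2/2$. Also $f^TAf\ge\gamma\|f\|^2$. For any pair $i,j$, therefore,
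$$(u_{ij}^Tf)^2\le f_1^2+f_n^2=\sum_{l<n}\big(f_l|f_l|-f_{l+1}|f_{l+1}|\big)\le2\|g\|\|f\|\le\sqrt{\frac8{\gamma\varphi}}\,f^TAf .$$
Taking $f=A^{-1}u_{ij}$ gives $R\le\sqrt{8/(\gamma\varphi)}$. □

For $p>0$ the sequence $E\|\Phi_k\|^p$ is submultiplicative. So the limit
$$\Lambda(p)=-\lim_{k\to\infty}\tfrac1k\log E\|\Phi_k\|^p$$
exists, and $E\|\Phi_k\|^p\ge e^{-k\Lambda(p)}$ for all $k$. The function $\Lambda$ is nonnegative, nondecreasing, and concave. Expanding in a basis shows that it is also the decay rate of $\sup_yE\|\Phi_ky\|^p$ over unit $y\in\mathcal H$.

*Lemma 10:* The following hold.

a) $\Lambda(p)\le p\omega$ for $p\ge1$.

b) $\Lambda(p)\le2\varphi$ for all $p>0$.

c) $\omega\le\Lambda(2)\le\log\frac{n-1}{n-2}$.

d) $\Lambda(4)\ge\frac{21}{20}\omega$.

*Proof:* Part a) is Jensen's inequality. For b), note that $\|\Phi_k\|=1$ as long as no call crosses a minimum cut. Thus $\Lambda(p)\le-\log(1-\varphi)\le2\varphi$, since $\varphi\le2/3$.

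The lower bound in c) is the second-moment bound of [1]. For the upper bound, consider the map $\mathcal T(X)=E[W(1)XW(1)]$. It is self-adjoint and positive semidefinite for the trace inner product. Jensen's inequality for its spectral measure gives
$$E\|\Phi_k\|_F^2=\langle I,\mathcal T^kI\rangle\ge(n-1)\Big(\frac{\operatorname{tr}W}{n-1}\Big)^k .$$
Here $\operatorname{tr}W=n-1-\operatorname{tr}A\ge n-2$.

For d), let $\theta\in\mathcal H$ be a unit vector and let $a=u^T\theta$, so that $Ea^2\ge\gamma$. We claim that $E[a^2(1-a^2)]\ge\gamma/20$. This is clear if $a^2\le15/16$ always.

Otherwise $\theta=bu_{ij}+w$ for some pair, with $15/16<b^2\le1$ and $\|w\|<1/4$. Every pair with exactly one node in $\{i,j\}$ then has $0.234<|a|<0.75$, and so $a^2(1-a^2)>1/20$. These pairs have total probability at least $\varphi\ge\gamma$, which proves the claim.

It follows that $E(1-a^2)^2\le1-\frac{21}{20}\gamma\le\lambda^{21/20}$. Iterating gives d). □

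*Lemma 11:* The limit $C(P)$ exists and equals $\omega/\rho$, where $\rho=\sup_{p>0}\Lambda(p)/(p+1)$.

*Proof:* By Lemma 10, $0<\rho<\infty$. Markov's inequality for each $p$ gives $\limsup_{\epsilon\to0}T_{\rm ave}/L\le1/\rho$.

For the converse, we first show that there are $l\ge1$ and $c_0\in(0,1)$, depending on $P$, such that
$$\Pr(\|X\Phi_lY\|\ge c_0\|X\|\|Y\|)\ge c_0\qquad\text{for all matrices }X,Y\text{ on }\mathcal H . \tag{8}$$
Call a nonempty product of possible updates a word. For $y\ne0$ in $\mathcal H$, the span of the images of $y$ under words is nonzero, because there are at least two edges. This span is invariant under each transposition $I-2u_{ij}u_{ij}^T$ along an edge, and hence under all permutations. The permutations act irreducibly on $\mathcal H$, so the span is $\mathcal H$.

For some $l$, the words of length at most $l$ span the same space of matrices as all words. Each can be lengthened to exactly $l$ by repeating a factor. So for nonzero $X,Y$, some word $K$ of length $l$ has $XKY\ne0$. Compactness now gives (8).

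Divide $q(t+l)$ ticks into $q$ blocks of length $t$, each followed by $l$ connecting ticks. Let $B_1,\ldots,B_q$ be the block products. Condition on them, and apply (8) to the connecting products in order. With conditional probability at least $c_0^q$,
$$\|\Phi_{q(t+l)}\|\ge c_0^q\prod_i\|B_i\| .$$

Cramér's theorem for half-lines [16, Sec. 2.2] states that i.i.d. variables $X_i$ with finitely many values satisfy
$$\tfrac1q\log\Pr\Big(\sum_{i\le q}X_i\ge-qx\Big)\to\inf_{p>0}\big(px+\log Ee^{pX_1}\big).$$
An atom at $-\infty$ is permitted, as one sees by conditioning on its absence. Take $X_i=\log\|B_i\|$ and $x=\rho t$. The limit is at least $t\inf_p(p\rho-\Lambda(p))\ge-\rho t$. Hence
$$\Pr\big(\|\Phi_{q(t+l)}\|\ge c_0^qe^{-q\rho t}\big)\ge c_0^qe^{-q\rho t-o(q)} .$$

Given $\rho'>\rho$, choose $t$ large. For all large multiples $k$ of $t+l$, we then have $\Pr(\|\Phi_k\|\ge ne^{-\rho'k})>ne^{-\rho'k}$. So some vector $y$ of a fixed orthonormal basis satisfies $\Pr(\|\Phi_ky\|\ge e^{-\rho'k})>e^{-\rho'k}$. Taking the largest such $k\le L/\rho'$ gives $\liminf_{\epsilon\to0}T_{\rm ave}/L\ge1/\rho'$. □

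### B. Proof of Theorem 4

Existence follows from Lemma 11, and the upper bounds from Theorems 1 and 2. For the lower bound we estimate $\omega(p+1)/\Lambda(p)$ for every $p$.

If $p\ge1$, parts a) and b) of Lemma 10 show that this ratio is at least $1+\gamma/(2\varphi)$.

If $p<1$, concavity gives $(4-p)\Lambda(1)\ge3\Lambda(p)+(1-p)\Lambda(4)$. By parts a) and d), $\Lambda(p)\le\omega(1-(1-p)/60)$. The ratio is then at least $(1+p)(1+(1-p)/60)\ge1+1/60$.

Since $\gamma\le\varphi$, Lemma 9 yields
$$C(P)\ge1+\frac{\gamma}{60\varphi}\ge1+\frac{\kappa^2}{480}.$$
Together with (2), this proves the stated equivalence.

Finally, take the triangle with $P_{ij}=1/2$ for $i\ne j$, for which $\omega=\log2$. After one tick the product has rank one and norm one. Each later tick repeats the previous pair with probability $1/3$, and otherwise halves the norm. By the arithmetic–geometric mean inequality,
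$$e^{-\Lambda(p)}=\tfrac23\cdot\tfrac12+\tfrac13\cdot2^{1-p}\ge2^{-(p+1)/3},$$
with equality at $p=2$. So $C(P)=3$. □

### C. Proof of Theorem 5

The function $(p+1)\psi'(p)-\psi(p)$ is decreasing, and equals $2\log2-3/2<0$ at $p=3$. So $\psi(p)/(p+1)$ decreases on $[3,\infty)$, and $\psi(p)/p$ decreases there from $1/2$ to 0. This justifies the definition of $p_\Delta$.

Let $\mu=\max P_{ij}$, so that $n\ge1/\mu\to\infty$. By symmetry, $nA=I-P=:\mathcal L$, and hence $\Delta=1-\lambda_2(P)$. It suffices to consider subsequences along which $\Delta\to\Delta_0\in[0,1]$.

Suppose first that $\Delta_0=0$. A set with $|J|\le1/(2\mu)$ has $\varphi(J)\ge1/n$. Combining this with (7) gives $\gamma/\varphi\le\max\{\Delta,2\mu\}\to0$. So $C(P)\to1$, by Lemma 9 and Theorem 2.

Now let $\Delta_0>0$. Put $\sigma_0=\min\{\Delta_0,1/2\}$ and $p_0=p_{\sigma_0}\ge3$. The functions $n\Lambda$ are concave and take values in $[0,4]$. After passing to a further subsequence, they converge locally uniformly on $(0,\infty)$ to a concave function $f\ge0$. We shall show that
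$$f(p)=\psi(p)\qquad\text{for }p>p_0 . \tag{9}$$

Fix $p>p_0$, and choose $\alpha$ and $\sigma$ with $\psi(p)<\alpha<p\sigma<p\sigma_0$. Below, $c'$ and $K$ denote constants depending only on $p,\alpha,\sigma,\Delta_0$, and inequalities hold far enough along the sequence. For a function $g$ on $\mathcal H$, write
$$\mathcal Dg(y)=n\big(E\,g(W(1)y)-g(y)\big).$$

**A quadratic form.** Let $B=\mathcal L(\mathcal L-\sigma I)^{-1}$ and $Q(y)=y^TBy$. Then $I\preceq B\preceq c'I$, and
$$B=\frac1{1-\sigma}I+\frac{\sigma}{1-\sigma}(\mathcal L-\sigma I)^{-1}P .$$
Since $\|Pu_{ij}\|^2\le\mu$ and $\sigma<1/2$, we get $u_{ij}^TBu_{ij}\le2$. By (4),
$$\mathcal DQ(y)\le-2y^T\mathcal L(B-I)y=-2\sigma Q(y).$$
Equation (4) and $|u^Ty|\le\sqrt2\|y\|_\infty$ also give
$$nE\big(Q(W(1)y)-Q(y)\big)^2\le c'\|y\|_\infty^2\big(y^TB\mathcal LBy+y^T\mathcal Ly\big)\le c'\|y\|_\infty^2\|y\|^2 .$$

Put $M=Q^{p/2}$ and $S(y)=\sum_i|y_i|^p$. The ratio $r=Q(W(1)y)/Q(y)$ lies in a bounded interval, on which
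$$r^{p/2}\le1+\tfrac p2(r-1)+c'(r-1)^2 .$$
Using this and then Young's inequality, we obtain
$$\mathcal DM\le-p\sigma M+c'\|y\|_\infty^2\|y\|^{p-2}\le-\alpha M+KS . \tag{10}$$

**The large coordinates.** We have
$$\mathcal DS(y)=\sum_{i,j}P_{ij}\big(2^{1-p}|y_i+y_j|^p-|y_i|^p-|y_j|^p\big).$$
For real $a,b$,
$$\big||a+b|^p-|a|^p-|b|^p\big|\le c'\big(|a|^{p-1}|b|+|a||b|^{p-1}\big).$$
Moreover, $\sum_jP_{ij}|y_j|\le\sqrt\mu\|y\|$ and $\sum_i|y_i|^{p-1}\le\|y\|^{p-1}$. Therefore
$$|\mathcal DS+\psi(p)S|\le c'\sqrt\mu\,M . \tag{11}$$

**Combining the two.** Fix $\delta>0$ with $\psi(p)+\delta K<\alpha$. Once $\mu$ is small enough, (10) and (11) give
$$\mathcal D(S+\delta M)\le-(\psi(p)-\delta K)(S+\delta M),$$
$$\mathcal D(S-\delta M)\ge-(\psi(p)+\delta K)(S-\delta M).$$
Iterating the first inequality, with $\delta\|y\|^p\le S+\delta M\le c'\|y\|^p$, gives $f(p)\ge\psi(p)-\delta K$.

Iterate the second from $y=u_{12}$. There $S-\delta M\ge2^{1-p/2}-c'\delta$, which is positive for small $\delta$. Since $S-\delta M\le\|y\|^p$ everywhere, this gives $f(p)\le\psi(p)+\delta K$. Letting $\delta\to0$ proves (9).

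**Optimizing over $p$.** By continuity, $f(p_0)=\sigma_0p_0$. Parts a) and c) of Lemma 10 give $f(2)\le2\sigma_0$. Since $f(p)/p$ is nonincreasing, it follows that $f(p)=\sigma_0p$ on $[2,p_0]$. Concavity then gives $f(p)\le\sigma_0p$ for all $p$. Together with (9), this shows that
$$\sup_{p>0}\frac{f(p)}{p+1}=\frac{\sigma_0p_0}{p_0+1}.$$
The quantities $n\rho$ converge to this supremum. Indeed, large $p$ are controlled by $n\Lambda\le4$, and small $p$ by monotonicity of $\Lambda$ and $f(p)\le\sigma_0p$. Since $n\omega\to\Delta_0$, Lemma 11 gives
$$C(P)\to\frac{\Delta_0(p_0+1)}{\sigma_0p_0}=F(\Delta_0). \qquad\square$$

## V. Applications

### A. Natural and Optimal Algorithms

In the natural algorithm on a graph, each node calls a uniformly chosen neighbor.

*Corollary 1:* For the natural algorithm on any sequence of connected graphs, $T_{\rm ave}/T_0\to1$ uniformly in $\epsilon\le1/2$ if and only if $\Delta\to0$. If $\Delta=o(\log^{-4}n)$, then also $T_{\rm all}/T_0\to1$ uniformly in $\epsilon\le1/2$.

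*Proof:* Some node of $J$ has a neighbor outside $J$, and it has at most $|J|-1$ neighbors inside. So $\varphi(J)\ge1/(n|J|)$. Multiplying by (7) gives $\varphi^2\ge\gamma/n$. By Lemma 9 and $R\ge n-1$,
$$2\Delta/3\le\kappa\le3\Delta^{1/4}.$$
Now apply Theorems 3 and 4. □

On a ring, for example, both times equal $(1+o(1))\,n^3\log\epsilon^{-1}/(2\pi^2)$.

Let $P^*$ minimize $\lambda_2(W)$ on a given graph, as in the semidefinite program of [1]. Let $\Delta^*$ and $\omega^*$ be its parameters.

*Corollary 2:* Suppose that $\Delta^*\to0$ and $\epsilon\to0$. Let $P'=(1-\eta)P^*+\eta P_{\rm nat}$, where $\eta=\sqrt{\Delta^*}$ and $P_{\rm nat}$ is the natural algorithm. Then both $T_{\rm ave}(\epsilon,P')$ and $\min_PT_{\rm ave}(\epsilon,P)$ equal $(1+o(1))L/\omega^*$.

*Proof:* By (3), every $P$ on the graph needs at least $(L-\log2)/\omega^*$ ticks. For $P'$ we have $(1-\eta)\Delta^*\le\Delta\le\Delta^*$ and $\varphi(J)\ge\eta/(n|J|)$. As above, this gives $\gamma/\varphi\le\sqrt{\Delta^*/\eta}\to0$. Apply Lemma 9 and Theorem 2. □

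### B. Wireless Networks

Place $n$ nodes uniformly in a unit cube of fixed dimension, and join pairs within distance $r$. Let $f$ be the centered vector of first coordinates. For any $P$ on this graph, $f^TAf\le r^2/2$. With high probability $\|f\|^2=(1+o(1))n/12$, and so $\Delta\le(6+o(1))r^2$.

Suppose that $r\to0$ and that the graph is connected with high probability. Then, with high probability, the natural algorithm has $T_{\rm ave}=(1+o(1))T_0$, and Corollary 2 applies. If $r=o(\log^{-2}n)$, the natural algorithm also has $T_{\rm all}=(1+o(1))T_0$.

**Implication.** Theorem 1 certifies eigenvalue optimization only to within a factor of six. On these networks, after a vanishing perturbation, it minimizes the averaging time to within a factor $1+o(1)$ as $\epsilon\to0$.

### C. Expander Graphs

Consider the natural algorithm on regular graphs whose degree tends to infinity. If $\lambda_2(P)\le1/2$, Theorem 5 gives
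$$\lim_{\epsilon\to0}\frac{T_{\rm ave}(\epsilon,P)}{n\log\epsilon^{-1}}=\frac83+o(1).$$

**Implication.** In this regime, a graph with $\lambda_2(P)=1/2$ averages as fast as the complete graph, although its spectral gap is only half as large. Lowering the eigenvalue below $1/2$ brings no first-order gain.

## VI. Conclusion

We determined the averaging time of asynchronous gossip up to a relative error $O(\sqrt\kappa)$, and showed that $\kappa\to0$ is exactly the condition under which the constant is 1 uniformly in $\epsilon\le1/2$. Under the stronger condition $\kappa\log n\to0$, a single run of that length averages all inputs. For symmetric algorithms with vanishing contact probabilities, we found the limiting constant explicitly.

On expanders of bounded degree, the natural algorithm has $C(P)$ bounded away from 1, and we have no closed form for it. We have not shown that the exponent $1/3$ in Theorem 3 is optimal, and we have not treated the synchronous model.

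## References

[1] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inf. Theory*, vol. 52, no. 6, pp. 2508–2530, 2006.

[2] D. Huang, J. Niles-Weed, J. A. Tropp, and R. Ward, "Matrix concentration for products," arXiv:2003.05437.

[3] D. Aldous and D. Lanoue, "A lecture on the averaging process," *Probab. Surv.*, vol. 9, pp. 90–102, 2012.

[4] R. Movassagh, M. Szegedy, and G. Wang, "Repeated averages on graphs," arXiv:2205.04535.

[5] S. Chatterjee, P. Diaconis, A. Sly, and L. Zhang, "A phase transition for repeated averages," *Ann. Probab.*, vol. 50, 2022.

[6] P. Caputo, M. Quattropani, and F. Sau, "Cutoff for the averaging process on the hypercube and complete bipartite graphs," *Electron. J. Probab.*, vol. 28, 2023.

[7] P. Caputo, M. Quattropani, and F. Sau, "$L^2$-cutoff for the averaging process on random regular graphs," arXiv:2603.00705.

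[8] F. Sau, "Concentration and local smoothness of the averaging process," arXiv:2311.14176.

[9] A. Eide, "Concentration and central limit theorem for the averaging process on $\mathbb Z^d$," arXiv:2404.02351.

[10] D. Bajović, J. Xavier, J. M. F. Moura, and B. Sinopoli, "Consensus and products of random stochastic matrices: Exact rate for convergence in probability," arXiv:1202.6389.

[11] B. Gerencsér, "Computable convergence rate bound for ratio consensus algorithms," arXiv:2104.04802.

[12] D. Kraizberg, "Dynamic averaging on regular graphs," arXiv:2607.00966.

[13] D. Elboim, Y. Peres, and R. Peretz, "The edge-averaging process on graphs with random initial opinions," *Proc. Natl. Acad. Sci. USA*, 2025, arXiv:2504.19942.

[14] D.-J. Feng, "Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices," *Israel J. Math.*, vol. 170, 2009.

[15] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, vol. 16, pp. 262–270, 2011.

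[16] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. New York: Springer, 1998.
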